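# Auditing Differential Privacy by Rewinding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auditor who compares complete runs of a mechanism on two datasets needs order $e^\varepsilon/\delta$ runs to refute an $(\varepsilon,\delta)$ claim whose $\delta$ is wrong by a constant factor. We remove this barrier for iterative mechanisms by letting the auditor return to a checkpoint and redo a step on either dataset. Our sequential test of the end-to-end claim controls Type I error with no assumption on the step distributions. Its cost is logarithmic in $e^\varepsilon/\delta$ and is otherwise governed by how much each step must be perturbed to make the mechanism private. A lower bound for every mechanism shows that this quantity characterizes which violations can be exposed in polynomially many steps. For long Gaussian compositions, the test is within a constant factor of the best test that is told the noise is Gaussian.

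## 1 Introduction

The privacy claim attached to a model trained with DP-SGD concerns the whole training run. It typically has a moderate $\varepsilon$ and a tiny $\delta$, so its truth depends on events that an auditor will almost never see.

Tests that assume nothing about the mechanism must wait for those events. Faster audits fit a parametric curve to typical outputs and extrapolate into the tail [17]. The extrapolation can convict a correct implementation [14, 16].

González, Dulce Rubio, Ramdas and Ribero [7] showed that sequential testing can audit DP-SGD during training. Their auditor computes two noisy gradients at each checkpoint, with and without a canary, and bets on the difference. Two gaps remain. The test bounds the privacy loss of one step rather than of the run, and it loses power beyond $\varepsilon\approx0.6$. Their bounds cannot simply be composed, because leakage at the visited checkpoints says nothing about the rare checkpoints that determine $\delta$.

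We close both gaps with slightly more of the same access. An auditor who can compute a step twice can compute it several times and choose the result from which to continue. This steers training into the tail. The difficulty is to prove how rare the steered run is under each dataset, without knowing any transition probability.

Our results are the following.

- **A characterization** (Theorem 3.2 and Corollary 3.3). Let $d$ be the smallest total variation perturbation, allowed at every step, that makes a $T$-step mechanism private. Every auditor needs $\Omega(1/d)$ steps. A number of steps polynomial in $T$, $1/d$ and $\log(e^\varepsilon/\delta)$ suffices. With constant slack in the privacy parameters, the bound is $O((T+1/d)\log(e^\varepsilon/\delta))$. The mechanism may be arbitrarily adaptive.
- **Unknown bugs and Rényi DP** (Theorems 3.5 and 3.6). When the leak is the same at every checkpoint, the auditor can learn it. The method also audits Rényi DP.
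- **An optimal end-to-end audit of Gaussian compositions** (Theorem 4.1). If the Gaussian parameter exceeds its permitted value by a small $\Delta$, the cost is $\Theta(\log(1/\alpha)/\Delta^2)$ runs at level $\alpha$. There is no further dependence on $\varepsilon$ or $\delta$.

**Related work.** Distribution-free audits now exist for $f$-DP, both sequential [15] and batch [14], and there are finite-sample audits of Rényi DP [12]. Any $(\varepsilon,\delta)$ test based on complete runs on a fixed pair is subject to Proposition 3.1 below, a folklore bound in the spirit of [6]. One-run audits [20, 1] replace many runs by many canaries. We use a single pair of datasets.

Our access model is prefix-conditional sampling, which has been studied in distribution testing [3] and for estimating total variation distance [18]. Additive error guarantees of that kind do not reach the scale $\delta e^{-\varepsilon}$ at polynomial cost. Guiding a simulation by a value function is standard in rare-event analysis [4], but by itself it gives no assumption-free upper bound on a small probability.

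We borrow robust dynamic programming [10], least favorable pairs [9] and Kingman's queueing bound [13]. Our sampler is a variant of the extra-head rule of Holroyd and Peres [8], used as a one-sided Bernoulli factory [11]. To our knowledge, the resulting audit and the characterization are new.

## 2 Preliminaries

**Notation.** We write $pf=\int f\,dp$. Constants in $O(\cdot)$ are universal. Throughout, $\varepsilon\ge0$, $\delta\in(0,1)$ and $\alpha\in(0,1/2]$. The hockey-stick divergence is
$$D_{e^\varepsilon}(P\|Q)=\sup_{0\le\varphi\le1}\,(P\varphi-e^\varepsilon Q\varphi).$$
A pair $(P,Q)$ is *$(\varepsilon,\delta)$-private* if $D_{e^\varepsilon}(P\|Q)\le\delta$. An $(\varepsilon,\delta)$-DP mechanism produces such a pair on any neighboring datasets $S\sim S'$. As in [7], we fix the ordered pair $S,S'$.

**Definition 2.1 (Iterative mechanism).** A $T$-step mechanism releases $y_1,\dots,y_T$ in a standard Borel space. After a history $h=(y_1,\dots,y_{t-1})$, the next output has law $P_h$ on $S$ and $Q_h$ on $S'$. We write $P$ and $Q$ for the laws of the full transcript.

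**Definition 2.2 (Rewinding auditor).** The auditor initially holds the empty history $\emptyset$. In one *call*, it picks a history $h$ that it holds and receives a fresh sample $y$ from $P_h$ or $Q_h$, as it chooses. It then also holds $hy$. We write $N$ for the number of calls, and count $T$ calls as one *run*.

This access is available whenever a checkpoint is a function of the outputs released so far. That is the case for DP-SGD with full batches or Poisson sampling, whose accountants cover the whole sequence of noisy gradients.

We use three classical facts.

- *Ville's inequality* [21]. A nonnegative supermartingale started at $1$ reaches $K$ with probability at most $1/K$.
- *Kingman's bound* [13]. If a random walk started at $0$ has i.i.d. steps of mean $-m<0$ and variance $v$, its expected supremum is at most $v/(2m)$.
- *The minimax theorem* [19]. Infimum and supremum commute for a continuous convex-concave function on a product of convex sets, one of which is compact.

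## 3 Auditing by Rewinding

### 3.1 Problem statement

We test the hypotheses of [7, Definition 3.1] on the full transcript:
$$H_0:\ D_{e^\varepsilon}(P\|Q)\le\delta,\qquad H_1:\ D_{e^\varepsilon}(P\|Q)>\delta .$$
An auditor has *level $\alpha$* if, for every mechanism satisfying $H_0$, it ever rejects with probability at most $\alpha$. It need not stop under $H_0$.

**Proposition 3.1 (The barrier).** Let $\delta^*=D_{e^\varepsilon}(P\|Q)>\delta$. A level-$\alpha$ test that sees only independent complete transcripts, and rejects $(P,Q)$ almost surely, uses at least $(1-\alpha)e^\varepsilon/\delta^*$ of them in expectation.

To go faster, the auditor needs some idea of where to look. This idea will affect only its power.

**Definition 3.1 (Model and stepwise distance).** A *score* maps each history and next output to a finite set $\mathcal X$. A *model* $\mathcal M$ assigns to each score sequence $x$ of length less than $T$ two nonempty closed convex sets $\mathcal P_x,\mathcal Q_x$ of laws on $\mathcal X$. A mechanism *follows* $\mathcal M$ if, after each history with scores $x$, the law of the next score lies in $\mathcal P_x$ on $S$ and in $\mathcal Q_x$ on $S'$.

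Let $\mathcal M^\rho$ be the set of pairs of laws on $\mathcal X^T$ generated by conditional laws within total variation $\rho$ of $\mathcal P_x$ and $\mathcal Q_x$, respectively. The *stepwise distance to privacy* is
$$d_{\mathcal M}(\varepsilon,\delta)=\inf\{\rho:\ \mathcal M^\rho\text{ contains an }(\varepsilon,\delta)\text{-private pair}\}.$$

A mechanism with finitely many outputs is its own model: the score is the output, and the sets are singletons. We then write $d(\varepsilon,\delta)$.

### 3.2 A template for end-to-end testing

**Theorem 3.2.** Let $\eta\in(0,1]$, $\Lambda=\log\frac{12e^\varepsilon}{\eta\delta}$ and $0<\rho<d_{\mathcal M}(\varepsilon+\eta,e^\eta\delta)$.

1. Algorithm 1 below has level $\alpha$, whether or not the mechanism follows $\mathcal M$.
2. It rejects every mechanism that follows $\mathcal M$ almost surely, and
$$\mathbb E N=O\left(\Lambda\Big(\frac T\eta+\frac1\rho\Big)\frac{\log(1/\alpha)}{\eta}\right).$$
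3. Conversely, fix any mechanism with finitely many outputs. Every level-$\alpha$ auditor that rejects it almost surely has $\mathbb EN\ge(1-\alpha)/d(\varepsilon,\delta)$, even if it is designed for that mechanism.

These bounds do not depend on the number of outputs. The slack $\eta$ can be removed at polynomial cost. For this, suppose the outputs include an abort symbol $\bot$, after which both kernels output $\bot$ forever. One can always add such a symbol and leave it unused.

**Corollary 3.3.** Let $\varepsilon\ge1$, and fix a mechanism with finitely many outputs, including $\bot$, and with $d=d(\varepsilon,\delta)>0$. The optimal expected cost $N^*$ of rejecting it at level $\alpha$ satisfies
$$\frac{1-\alpha}{d}\ \le\ N^*\ \le\ O\left(\frac{T}{d^2}\log\frac{e^\varepsilon}{\delta d}\,\log\frac1\alpha\right).$$

The distance is often inverse polynomial even when the violation is exponentially rare. Suppose every output has conditional probability at least $\tau$, and the pair is not $(\varepsilon+3\eta,e^{2\eta}\delta)$-private. Perturbing each step by $\eta\tau/(2T)$ changes each transcript probability by a factor between $e^{-\eta}$ and $e^\eta$. Hence $d(\varepsilon+\eta,e^\eta\delta)\ge\eta\tau/(2T)$, and $O(\Lambda\log(1/\alpha)/(\tau\eta^2))$ runs suffice, for any $T$.

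**The guide.** Put $K=e^\Lambda$ and $r=\min\{\rho,\eta/(12T)\}$. The minimax theorem gives a witness $\varphi_0:\mathcal X^T\to[0,1]$ with
$$P'\varphi_0\ge e^\eta\,(e^\varepsilon Q'\varphi_0+\delta)\qquad\text{for all }(P',Q')\in\mathcal M^\rho. \tag{1}$$
Set $V=U=\varphi:=\max\{\varphi_0,1/K\}$ on $\mathcal X^T$, and define backwards
$$V(x)=\max_{0\le c\le1}\Big\{\min_{p\in\mathcal P_x}p\big(V(x\,\cdot)\wedge c\big)-rc\Big\},\qquad U(x)=\max_{q\in\mathcal Q_x}q\,U(x\,\cdot)+r\max_sU(xs). \tag{2}$$
Both are positive, with $V\le1$ and $U\ge1/K$. The function $V$ is a pessimistic forecast of the witness on $S$, and $U$ is an optimistic forecast on $S'$. With $c_x$ a maximizer in (2), let
$$w_x(s)=\frac{V(xs)\wedge c_x}{V(x)},\qquad u_x(s)=\frac{U(xs)}{U(x)}.$$
Through the score, these become functions $w_h(y)$ and $u_h(y)$ of a history and an output.

**Subroutines.** The following procedures use only samples from $p$ or $q$.

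- $\mathrm{Steer}(p,w)$. Draw $Z$ uniformly from $(-1,0)$. Repeatedly draw $y\sim p$ and add $1-w(y)$ to $Z$, stopping at the first draw after which $Z\le0$. Return that $y$.
- $\mathrm{Gate}(q,u,y)$. Draw $Z$ uniformly from $(-1,u(y)-1)$. While $Z>0$, draw $y'\sim q$ and add $u(y')-1$ to $Z$.
- $\mathrm{Check}(q,u,y)$. Three times, draw a fresh $y'\sim q$ and run $\mathrm{Gate}(q,u,y')$. If $u(y)>3$, also run $\mathrm{Gate}(q,u,y)$.

For any $p$, Steer multiplies the probability of $y$ by at most $w(y)$. For any $q$, Check terminates with a probability $\pi(y)$ satisfying $q(u\pi)\le1$. If the forecasts are wrong, the subroutines may run forever, so their termination is evidence.

**Algorithm 1 (Sequential auditing by rewinding).** Run the following episode repeatedly with fresh randomness. Reject once $\lceil2\log(1/\alpha)/\eta\rceil$ episodes have ended.

1. Set $h=\emptyset$ and $A=B=1$.
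2. Let $y=\mathrm{Steer}(P_h,w_h)$.
3. Run $\mathrm{Check}(Q_h,u_h,y)$.
4. Draw $y'\sim Q_h$. With $\beta=(1-u_h)/(1+u_h)$, update
$$A\leftarrow A\cdot\frac{1+u_h(y)}2,\qquad B\leftarrow B\cdot\Big(1+\frac{\beta(y')-\beta(y)}8\Big).$$
5. Set $h\leftarrow hy$. If $h$ has length $T$ or $\max\{A,B\}\ge K$, end the episode. Otherwise go to line 2.

The processes $A$ and $B$ bet against the steered run having come from $S'$. Whenever the checks are expensive, one of these bets grows and ends the episode early. This is why $T$ and $1/\rho$ add in Theorem 3.2 instead of multiplying.

Some model is unavoidable. So is the factor $\Lambda$ in front of $1/\rho$, up to a logarithm.

**Proposition 3.4.** For $k\ge12$ and $n\ge1$, let $T=2n$, $\varepsilon=0$ and $\delta=(4k)^{-n}/6$. There are $k^n$ mechanisms, each with $d(1,e\delta)\ge1/(2k)$, such that at level $\alpha$:

1. rejecting a given one almost surely takes at least $nk/2$ expected calls;
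2. an auditor that rejects all of them almost surely takes at least $k^n/16$ expected calls on one of them.

### 3.3 Auditing without a given model

Call the score *stationary* if it has the same laws, $p$ on $S$ and $q$ on $S'$, after every history. This is the idealized behavior of a binned canary score in DP-SGD. It allows any error in the noise scale, noise shape, clipping norm or sampling rate. Write $d_{p,q}$ for the stepwise distance of the corresponding model.

**Theorem 3.5.** There is a level-$\alpha$ auditor, given only $\varepsilon,\delta,\alpha,T$ and a score with $k$ values, with the following property. If the score is stationary and $\rho=d_{p,q}(\varepsilon+\eta,e^\eta\delta)>0$ for some $\eta\in(0,1]$, then
$$\mathbb EN=O\Big(N_0\log\frac{\log N_0}{\alpha}\Big),\qquad N_0=\frac k{\rho^2}+\frac\Lambda\eta\Big(\frac T\eta+\frac1\rho\Big).$$

The level guarantee does not require stationarity.

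**Remark (Computing the distance).** By [9], the total variation balls of radius $\rho$ around $p$ and $q$ contain a least favorable pair $(p_\rho,q_\rho)$. Its likelihood ratio $\ell$ is stochastically smallest under $p_\rho$ in the first ball and largest under $q_\rho$ in the second. The event $\{\prod_t\ell(x_t)>e^\varepsilon\}$ is increasing in each factor. It follows that $(p_\rho^{\otimes T},q_\rho^{\otimes T})$ minimizes $D_{e^\varepsilon}$ over $\mathcal M^\rho$, for every $\varepsilon$. An ordinary privacy accountant therefore computes $d_{p,q}$. One can also take $\varphi_0$ to be a threshold on $\sum_t\log\ell(x_t)$, so that (2) depends only on the time and one running sum.

### 3.4 Other privacy definitions

An $f$-DP claim is a family of $(\varepsilon,\delta)$ claims [5], so Theorem 3.2 applies to any violated member. Rényi DP needs a different witness. Let $\mathsf R_\lambda(P\|Q)=\frac1{\lambda-1}\log Q\big[(dP/dQ)^\lambda\big]$ for $\lambda>1$, with value $\infty$ unless $P\ll Q$.

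**Theorem 3.6.** Let $\eta\in(0,1]$, $\rho>0$ and $\theta=\eta(1-1/\lambda)$. Suppose no pair in $\mathcal M^\rho$ has $\mathsf R_\lambda\le\varepsilon+\eta$. Then some level-$\alpha$ test of the null $\mathsf R_\lambda(P\|Q)\le\varepsilon$ rejects every mechanism following $\mathcal M$ with
$$\mathbb EN=O\big(T\,(T/\theta+1/\rho)\log(1/\alpha)/\theta\big).$$

## 4 End-to-End Auditing of DP-SGD

In the canary experiment of [7, Section 4.2], the projected gradient is $\mathcal N(1,\sigma^2)$ with the canary and $\mathcal N(0,\sigma^2)$ without it. Over $T$ steps this is a Gaussian mechanism with parameter $\mu=\sqrt T/\sigma$. Its hockey-stick divergence is [2]
$$\delta_\mu(\varepsilon)=\bar\Phi(\varepsilon/\mu-\mu/2)-e^\varepsilon\,\bar\Phi(\varepsilon/\mu+\mu/2),$$
where $\bar\Phi$ is the standard normal tail. Let $\mu_0$ solve $\delta_{\mu_0}(\varepsilon)=\delta$.

Fix a real statistic of each step. Say that a mechanism *leaks at least $\mu$* if, after every history, the statistic stochastically dominates $\mathcal N(\mu/\sqrt T,1)$ on $S$ and is dominated by $\mathcal N(0,1)$ on $S'$. Let $G_\mu$ be the mechanism whose outputs have exactly these two laws.

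**Theorem 4.1.** There are universal constants $\delta_0,C>0$ for which the following holds. Let $\delta\le\delta_0$, $L=\log(1/\delta)$, $1\le\varepsilon\le L$, $\delta\le\Delta\le L^{-1/2}$ and $T\ge CL\log(1/\Delta)$.

1. Some level-$\alpha$ auditor rejects every mechanism that leaks at least $\mu_0+\Delta$, using $O(\log(1/\alpha)/\Delta^2)$ runs in expectation.
2. Suppose an auditor rejects $G_{\mu_0}$ with probability at most $\alpha$ and rejects $G_{\mu_0+\Delta}$ almost surely. Then it uses at least $2\log(1/\alpha)/\Delta^2$ runs in expectation on the latter.

Validity against all private mechanisms thus costs only a constant factor more than validity against one Gaussian mechanism.

For scale, take $\delta=10^{-10}$, $\mu_0=1$ and $\Delta=0.1$. Then $\varepsilon\approx6.5$ and $\delta^*\approx5\cdot10^{-9}$. Proposition 3.1 demands about $10^{11}$ complete runs, whereas $1/\Delta^2=100$.

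## 5 Discussion

Complete runs cannot reveal a violation that disappears under a small change to the transcript law. Rewinding reveals it unless it disappears under small changes to the individual steps. The two thresholds can be exponentially far apart.

Several limitations remain. Our constants are large, and we report no experiments. For a general model, computing (2) can take exponential time, although the number of calls is polynomial. Implementations with hidden state, such as a secret shuffling order, do not provide the access of Definition 2.2. Finally, the pair $S,S'$ is fixed, and there is a polynomial gap between the two sides of Corollary 3.3.

## References

[1] A. Agrawal, Y. Wei, J. Singh, M. Magdon-Ismail, V. Zikas. Let's ask Gauss: Improved one-run privacy auditing. arXiv:2606.12733, 2026.

[2] B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. ICML, 2018.

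[3] R. Bhattacharyya, S. Chakraborty. Property testing of joint distributions using conditional samples. ACM Trans. Comput. Theory, 2018.

[4] P. Del Moral, J. Garnier. Genealogical particle analysis of rare events. Ann. Appl. Probab., 2005.

[5] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

[6] A. Gilbert, A. McMillan. Property testing for differential privacy. Allerton, 2018.

[7] T. González, M. Dulce Rubio, A. Ramdas, M. Ribero. Sequentially auditing differential privacy. NeurIPS, 2025. arXiv:2509.07055.

[8] A. Holroyd, Y. Peres. Extra heads and invariant allocations. Ann. Probab., 2005.

[9] P. Huber, V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. Ann. Statist., 1973.

[10] G. Iyengar. Robust dynamic programming. Math. Oper. Res., 2005.

[11] M. Keane, G. O'Brien. A Bernoulli factory. ACM Trans. Model. Comput. Simul., 1994.

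[12] B. Kim, L. Varshney, D. Alabi. Optimal guarantees for auditing Rényi differentially private machine learning. arXiv:2605.21938, 2026.

[13] J. Kingman. Some inequalities for the queue GI/G/1. Biometrika, 1962.

[14] A. Koskela. $f$-Differential privacy auditing without distributional assumptions. arXiv:2612.15603, 2026.

[15] T. Kutta, M. Dunsche, Y. Wei, V. Zikas. Sequential auditing for $f$-differential privacy. arXiv:2602.06518, 2026.

[16] S. Modi, S. Balaji, Y. Zhu, G. Kamath, K. Tian. Revisiting the provable-auditable privacy gap of DP-SGD. arXiv:2608.28934, 2026.

[17] M. Nasr et al. Tight auditing of differentially private machine learning. USENIX Security, 2023.

[18] E. Price, K. Tian, Z. Xun, Y. Zhu. Total variation distance estimation in autoregressive models. arXiv:2607.19510, 2026.

[19] M. Sion. On general minimax theorems. Pacific J. Math., 1958.

[20] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS, 2023.

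[21] J. Ville. Étude critique de la notion de collectif. Gauthier-Villars, 1939.

## A Analysis of the Subroutines

**Lemma A.1.** Let $0<w\le b$ and let $Y_1,Y_2,\dots$ be i.i.d. with law $p$. Put $W_n=\sum_{i\le n}(1-w(Y_i))$ and $M=\sup_{n\ge0}W_n$.

1. The value returned by $\mathrm{Steer}(p,w)$ has sub-probability law
$$R(dy)=\mathbb E[\min\{w(y),1+M\}]\,p(dy).$$
In particular, $(w\wedge1)\,p\le R\le w\,p$ as measures. The expected number of draws is $1+\mathbb EM$.
2. If $pw\ge1+rb$, the expected number of draws is at most $2+\min\{3,\,12\,R(\log w)\}/r$.

*Proof. Part 1:* Let $Z_n=Z_0+W_n$. For $n\ge1$, the density of $Z_n$ at $z>0$, on the event that Steer has not yet returned, is
$$\mathbb P\big(z<W_n<z+1,\ \ W_n-W_j<z\text{ for }1\le j\le n\big).$$
Reversing the order of the $n$ steps turns this into
$$\mathbb P\big(z<W_n<z+1,\ \ W_j<z\text{ for }0\le j<n\big).$$
Steps are at most $1$, so the condition $W_n<z+1$ is redundant. Summing over $n$ gives $\mathbb P(M>z)$ for all but countably many $z$. On $(-1,0)$, the density of $Z_0$ is also $1=\mathbb P(M>z)$.

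The positions from which draws are made therefore have intensity $\mathbb P(M>z)$ on $(-1,\infty)$, with total mass $1+\mathbb EM$. A draw $y$ made from $z$ is returned exactly when $z\le w(y)-1$. Integrating over these $z$ gives the formula for $R$.

*Part 2:* The walk has negative drift, so $R$ is a probability. Put $X=w-1$. Since $R(1/w)\le1$,
$$R(\log w)\ge R(\log w-1+1/w)\ge\tfrac18\,p(X^2;\,w\le2)+\tfrac16\,R(w>2). \tag{3}$$
The second inequality has three cases.

- For $w\le1$, we have $dR/dp=w$ and $w\log w-w+1\ge X^2/2$.
- For $1<w\le2$, we have $dR/dp\ge1$ and $\log w-1+1/w\ge X^2/8$.
- For $w>2$, the integrand exceeds $\log2-\frac12>\frac16$.

If $w\ge1$ almost surely, then $M=0$ and we are done. Otherwise there is $\gamma>0$ with $p\,e^{-\gamma X}=1$. Stop the martingale $e^{\gamma W_n}$ when $W_n$ first exceeds $z\ge0$. The overshoot is at most $1$, so
$$e^{-\gamma(z+1)}\le\mathbb P(M>z)\le e^{-\gamma z}.$$
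The lower bound also holds for $z\in(-1,0)$. Hence $\mathbb EM\le1/\gamma$ and
$$\frac{dR}{dp}\ge\frac{1-e^{-\gamma w}}\gamma\ge\tfrac12\min\{w,1/\gamma\}.$$

We may assume $\gamma<1$. For $x\ge-1$ we have $e^{-x}-1+x\le\min\{x^2,|x|\}$. Therefore
$$rb\le pX=\frac{p(e^{-\gamma X}-1+\gamma X)}\gamma\le\gamma\,p(X^2;\,w\le2)+\gamma b\,p\big(\min\{w,1/\gamma\};\,w>2\big).$$
Since $b\ge1$, this gives $r/\gamma\le p(X^2;\,w\le2)+2R(w>2)$. The right side is at most $3$, and by (3) it is at most $12R(\log w)$. ∎

**Lemma A.2.** Let $0<u\le b$, and let $\pi(y)$ be the probability that $\mathrm{Check}(q,u,y)$ terminates.

1. For every $q$, we have $q(u\pi)\le1$.
2. If $qu\le1-rb$, then $\pi\equiv1$, and the expected number of draws is at most
$$3+\frac3r\min\Big\{1,\frac{\mathrm{Var}_q(u)}{2b}\Big\}+\frac{\mathbf 1\{u(y)>3\}}r .$$

*Proof. Part 1:* Let $g(y)$ be the probability that $\mathrm{Gate}(q,u,y)$ terminates, and define $M$ as in Lemma A.1 for $(q,u)$. From almost every starting point $z$, the gate terminates with probability $\mathbb P(M>z)$. Thus $u(y)g(y)=\mathbb E\min\{u(y),1+M\}$. By Lemma A.1 this is the density of a sub-probability, so $q(ug)\le1$.

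Let $f=q(1-g)$. Then
$$q(u\pi)=(1-f)^3\big[q(ug)+q\big(u(1-g);\,u\le3\big)\big]\le(1-f)^3(1+3f)\le1 .$$

*Part 2:* A gate's walk starts below $b-1$, stays above $-1$, and has drift at most $-rb$. By optional stopping it makes at most $1/r$ draws in expectation.

Now start a gate from $Y_0\sim q$, and write $X_i=u(Y_i)-1$. When $X_0>0$, the starting point has density at most $1$ on $(0,X_0)$. The expected number of draws is therefore at most
$$\sum_{n\ge0}\mathbb E\Big(\min_{0\le j\le n}(X_0+\dots+X_j)\Big)_+ .$$
After reversing the steps, the $n$th term is the expected increase at step $n+1$ of the running maximum of a walk with steps $X_i$. The sum is the expected supremum of that walk. By Kingman's bound it is at most $\mathrm{Var}_q(u)/(2rb)$. Adding the costs of the gates and the three initial draws proves the claim. ∎

## B Proofs in Section 3

### Proof of Theorem 3.2

*The guide.* The set $\mathcal M^\rho$ is compact. It is also convex, because the conditional laws of a mixture are mixtures of conditional laws. Every pair in it has $D_{e^{\varepsilon+\eta}}>e^\eta\delta$, so the minimax theorem yields (1).

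In the definition of $V(x)$ we may exchange the maximum and the minimum. Take the minimizing $p$, and let $c$ be an upper $r$-quantile of $V(x\,\cdot)$ under $p$. Remove from $p$ mass $r$ at the largest values of $V(x\,\cdot)$ and renormalize to obtain $p'$. Then $p'$ is within $r$ of $p$, and
$$V(x)\ge p\big(V(x\,\cdot)\wedge c\big)-rc=(1-r)\,p'V(x\,\cdot).$$
Similarly, $U(x)=(1+r)\,q'U(x\,\cdot)$, where $q'$ adds mass $r$ to the maximizing $q$ at a maximizer of $U(x\,\cdot)$ and renormalizes.

By induction, some $(P',Q')\in\mathcal M^\rho$ has $V(\emptyset)\ge e^{-2rT}P'\varphi$ and $U(\emptyset)\le e^{rT}Q'\varphi$. Now use $\varphi_0\le\varphi\le\varphi_0+1/K$, the identity $3e^\varepsilon/K=\eta\delta/4$, and (1):
$$e^\varepsilon\Big(U(\emptyset)+\frac2K\Big)+\delta\le e^{rT+\eta/4}(e^\varepsilon Q'\varphi_0+\delta)\le e^{3rT-3\eta/4}V(\emptyset)\le e^{-\eta/2}V(\emptyset). \tag{4}$$
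In particular, $U(\emptyset)\le1$ and $V(\emptyset)\ge\delta$. Below we evaluate $U$ and $V$ at histories through their scores.

*Part 1:* Take any mechanism satisfying $H_0$. Given a transcript $\mathbf y$, *replay* an episode along it: use $y_t$ in place of the output of Steer, and run lines 3–5 as written. Give the replay the value

- $0$ if a check does not terminate;
- $1$ if it ends with $\max\{A,B\}\ge K$;
- $\varphi(\mathbf y)$ otherwise.

Let $\psi(\mathbf y)\in[0,1]$ be the expected value. Then $H_0$ gives $P\psi\le e^\varepsilon Q\psi+\delta$.

Suppose $\mathbf y\sim Q$, revealed one step at a time. Let $h_t$ be its first $t$ outputs, and let $I_t$ indicate that the first $t$ checks terminate. By Lemma A.2, $I_tU(h_t)$ and $I_tA_t$ are nonnegative supermartingales. So is $I_tB_t$, because $y_t$ and $y'_t$ have the same conditional law. Optional stopping and Ville's inequality give
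$$Q\psi\le U(\emptyset)+2/K.$$

A real episode differs from a replay of $\mathbf y\sim P$ in one respect. By Lemma A.1, each $P_h$ is replaced by a measure at most $w_hP_h$. If the episode ends at step $\sigma$, the product of these weights is at most $V(h_\sigma)/V(\emptyset)$. Moreover, $V(h_\sigma)$ is at most the value of the replay. With (4), we obtain
$$\mathbb P(\text{the episode ends})\le\frac{P\psi}{V(\emptyset)}\le\frac{e^\varepsilon(U(\emptyset)+2/K)+\delta}{V(\emptyset)}\le e^{-\eta/2}.$$
Episodes are independent, so the rejection probability is at most $\alpha$.

*Part 2:* Suppose the mechanism follows $\mathcal M$. By (2), Lemma A.1(2) applies with $b=c_x/V(x)$, and Lemma A.2(2) applies with $b=\max u_x\ge1/(1+r)\ge1/2$. Every episode therefore ends, at some step $\sigma\le T$. The event $\{\sigma\ge t\}$ is determined before step $t$, so we may sum conditional expected costs.

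We begin with steering. On every path,
$$\sum_{t\le\sigma}\log w_{h_{t-1}}(y_t)\le\log\frac1{V(\emptyset)}\le\Lambda .$$
By Lemma A.1, the expected cost of all calls to Steer is at most $2T+12\Lambda/r$.

For the checks, write $u_t=u_{h_{t-1}}(y_t)$ and $v_t=\frac12\log u_t$. Let $\beta_t=\beta(y_t)=-\tanh v_t$ and $\beta'_t=\beta(y'_t)$. Unmarked sums below run over $t<\sigma$.

Since $\prod_{t<\sigma}u_t=U(h_{\sigma-1})/U(\emptyset)\ge1/K$, we have $\sum v_t\ge-\Lambda/2$. Also $(1+u_t)/2=e^{v_t}\cosh v_t$ and $A_{\sigma-1}<K$. Hence
$$\sum\log\cosh v_t\le\tfrac32\Lambda .$$
For all real $v$, we have $v-\tanh v\le\log\cosh v$ and $\tanh^2v\le2\log\cosh v$. Moreover, $u_t>3$ implies $\log\cosh v_t>1/7$. It follows that
$$\sum\beta_t\le2\Lambda,\qquad\sum\beta_t^2\le3\Lambda,\qquad\#\{t\le\sigma:u_t>3\}\le12\Lambda. \tag{5}$$

Next, use $B_{\sigma-1}<K$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. These give
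$$\Lambda\ge\tfrac18\sum(\beta_t'-\beta_t)-\tfrac1{32}\sum(\beta_t'^2+\beta_t^2).$$
By (5), $\sum(\beta_t'-\beta_t'^2/4)\le11\Lambda$. Including the term $t=\sigma$ raises the bound to at most $12\Lambda$.

Let $u$ and $q$ be the weight and the $S'$ kernel at step $t$, and put $\nu_t=q\big[(1-u)^2/(1+u)\big]$. We have
$$\beta=\frac{1-u}2+\frac{(1-u)^2}{2(1+u)},\qquad\beta^2\le\frac{(1-u)^2}{1+u},\qquad qu\le1 .$$
Thus the conditional mean of $\beta_t'-\beta_t'^2/4$ is at least $\nu_t/4$, and $\mathbb E\sum_{t\le\sigma}\nu_t\le48\Lambda$.

Finally, $\mathrm{Var}_q(u)\le(1+b)\nu_t\le3b\nu_t$. Lemma A.2 and (5) bound the expected cost of all checks by $3T+228\Lambda/r$. Line 4 costs at most $T$. An episode therefore costs at most
$$6T+240\Lambda/r=O\big(\Lambda(T/\eta+1/\rho)\big)$$
in expectation. Multiplying by the number of episodes proves Part 2.

*Part 3:* For $\rho>d(\varepsilon,\delta)$, take a private mechanism whose kernels are all within $\rho$ of the given ones. Couple the two audits so that, while they agree, each call differs with probability at most $\rho$. They differ before the given mechanism is rejected with probability at most $\rho\,\mathbb EN$. Hence $1\le\alpha+\rho\,\mathbb EN$. Let $\rho$ decrease to $d(\varepsilon,\delta)$. ∎

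### Proof of Proposition 3.1

Let $\gamma=e^{-\varepsilon}\delta^*\le\mathrm{TV}(P,Q)$, and set
$$Q'=Q+(e^{-\varepsilon}P-Q)_+-\frac{\gamma}{\mathrm{TV}(P,Q)}(Q-P)_+ .$$
This is a probability law with $P\le e^\varepsilon Q'$ and $\mathrm{TV}(Q,Q')=\gamma$. Apply the preceding coupling to complete transcripts. ∎

### Proof of Corollary 3.3

Put $\eta=d/4$ and $z=\eta/(1-e^{-\varepsilon})\le d/2$. Suppose $(P',Q')\in\mathcal M^\rho$ is $(\varepsilon+\eta,e^\eta\delta)$-private. Mix in the transcript $\bot^T$ with weight $z$ in $P'$ and weight $ze^{-\varepsilon}$ in $Q'$. The resulting pair $(P'',Q'')$ lies in $\mathcal M^{\rho+z}$.

Since $1-z\le(1-z)/(1-ze^{-\varepsilon})\le1-z(1-e^{-\varepsilon})\le e^{-\eta}$, we have
$$P''-e^\varepsilon Q''\le(1-z)(P'-e^{\varepsilon+\eta}Q'),$$
and $(P'',Q'')$ is $(\varepsilon,\delta)$-private. Hence $d(\varepsilon+\eta,e^\eta\delta)\ge d/2$. Apply Theorem 3.2 with $\rho=d/4$. ∎

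### Proof of Proposition 3.4

Fix a secret in $[k]^n$. The first $n$ outputs are uniform on $[k]$ for both datasets. The remaining outputs equal $1$ if the dataset is $S$ and the first $n$ outputs spell the secret. Otherwise they equal $2$.

Let $E$ be the transcript consisting of the secret followed by $n$ ones. Perturb each step by at most $1/(2k)$. Then $P'(E)\ge(4k)^{-n}=6\delta$, and
$$Q'(E)/P'(E)\le\big(3/(2k-1)\big)^n<1/(2e).$$
So $P'(E)-eQ'(E)>e\delta$, which proves the distance bound.

Until the auditor holds the secret, its view is the same as for the private mechanism that uses $Q_h$ on both datasets.

*Part 1:* The auditor must obtain the secret with probability at least $1-\alpha$. Each call extends its longest held prefix of the secret by one symbol with probability at most $1/k$. Thus $\mathbb EN\ge(1-\alpha)nk$.

*Part 2:* Suppose $\mathbb EN\le m$ for every secret. The auditor then rejects within $4m$ calls with probability at least $3/4$. Against the private mechanism, $4m$ calls find an independent uniform secret with probability at most $4m/k^n$. Hence $3/4\le\alpha+4m/k^n$. ∎

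### Proof of Theorem 3.5

Run independent stages $j=1,2,\dots$ as follows.

1. Draw $2^j$ first-step scores on each dataset.
2. Let $\mathcal M_j$ use, at every history, the balls of radius $\rho_j=16\sqrt{k/2^j}$ around the two empirical laws.
3. Among $\eta'\in\{1,\frac12,\frac14,\dots\}$ with $\rho'=\frac12d_{\mathcal M_j}(\varepsilon+\eta',e^{\eta'}\delta)>0$, choose one that minimizes the bound of Theorem 3.2. Skip the stage if there is none.
4. Run Algorithm 1 at level $\alpha/(2j^2)$ for at most $2^j$ calls.

A union bound gives level $\alpha$ for every mechanism.

Now suppose the score is stationary. An empirical law has expected total variation error at most $\frac12\sqrt{k/2^j}$. By Markov's inequality, the mechanism follows $\mathcal M_j$ with probability at least $15/16$. In that case, the dyadic $\eta'\in(\eta/2,\eta]$ has $d_{\mathcal M_j}(\varepsilon+\eta',e^{\eta'}\delta)\ge\rho-2\rho_j$.

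By Theorem 3.2 and Markov's inequality, stage $j$ rejects with probability at least $3/4$ once $2^j\ge CN_0\log(2j^2/\alpha)$, for a universal $C$. This holds for all $j\ge j_0$, where $2^{j_0}=O(N_0\log(\log(N_0)/\alpha))$. Stage $j$ costs at most $3\cdot2^j$ calls, so the total expected cost is $O(2^{j_0})$. ∎

### Proof of Theorem 3.6

Let $\lambda'=\lambda/(\lambda-1)$. Pointwise maximization gives
$$e^{(\lambda-1)\mathsf R_\lambda(P'\|Q')}=\sup_{\chi>0}\big\{\lambda P'\chi-(\lambda-1)Q'\chi^{\lambda'}\big\}.$$
The left side is lower semicontinuous, so its minimum over $\mathcal M^\rho$ exceeds $e^{(\lambda-1)(\varepsilon+\eta)}$. By the minimax theorem, a single $\chi$ makes the expression in braces exceed this value on all of $\mathcal M^\rho$. Since $\lambda a-(\lambda-1)b\le a^\lambda/b^{\lambda-1}$ for $a,b>0$,
$$P'\chi\ge\big(e^{\varepsilon+\eta}Q'\chi^{\lambda'}\big)^{1/\lambda'}\qquad\text{on }\mathcal M^\rho .$$
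This inequality is homogeneous, so we may assume $\chi\le1$.

Use (2) with $r=\min\{\rho,\theta/(6T)\}$ and terminal values $V=\chi$ and $U=\chi^{\lambda'}$. Run episodes without the early exit. Let $\Pi(\mathbf y)$ be the probability that all checks along $\mathbf y$ terminate.

As in the proof of Theorem 3.2, an episode ends with probability at most $P(\chi\Pi)/V(\emptyset)$, and $Q(\chi^{\lambda'}\Pi)\le U(\emptyset)$. Under the null, Hölder's inequality and the earlier bounds on $U(\emptyset)$ and $V(\emptyset)$ give
$$P(\chi\Pi)\le\big(e^\varepsilon U(\emptyset)\big)^{1/\lambda'}\le e^{3rT-\theta}V(\emptyset)\le e^{-\theta/2}V(\emptyset).$$
Reject after $\lceil2\log(1/\alpha)/\theta\rceil$ episodes. Under the model, each step costs $O(1/r)$ expected calls by Lemmas A.1 and A.2. ∎

## C Proof of Theorem 4.1

*Part 1:* We use that the normal hazard rate at $z$ lies between $z$ and $z_++1$.

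*The Gaussian margin.* Put $a=\varepsilon/\mu_0-\mu_0/2$ and $a'=a+\mu_0$. For a standard normal $\xi$,
$$\delta=\bar\Phi(a)-e^\varepsilon\bar\Phi(a')=\mathbb E\big(1-e^{-\mu_0(\xi-a)}\big)_+\ge(1-e^{-\mu_0})\,\bar\Phi(a+1).$$
From $\delta\le\bar\Phi(a)$ we get $a\le\sqrt{2L}$. Then $1\le\varepsilon=\mu_0a+\mu_0^2/2$ forces $\mu_0\ge1/(2\sqrt L)$. Thus $\bar\Phi(a+1)\le4\sqrt L\,e^{-L}$, which implies $a\ge\sqrt L+1$ when $\delta_0$ is small. Also $a'=\sqrt{a^2+2\varepsilon}\le2\sqrt L$.

Set $\eta=\Delta\sqrt L/3\le1/3$. The lower bound on the hazard rate gives
$$\bar\Phi(a-\Delta)\ge e^{3\eta}\bar\Phi(a)=e^{3\eta}\big(e^\varepsilon\bar\Phi(a')+\delta\big). \tag{6}$$

*The model.* Let
$$m=\frac{\mu_0+\Delta}{\sqrt T},\qquad\rho=\frac{\eta}{100T},\qquad\kappa=\frac{2\sqrt L+1}{\sqrt T},$$
and define $J$ by $\bar\Phi(J)=\rho$. We have $J\le\sqrt{2\log(1/\rho)}$ and $\log(1/\Delta)\ge\frac12\log L$. For large $C$, the assumption on $T$ therefore gives $\kappa(J+1)\le1$ and $m\le\kappa\le1$.

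To form the score, clip the statistic to $[-J,J+m]$ and round it down to a grid of small mesh $\omega$. Let every $\mathcal P_x$ consist of the laws that dominate the score of $\mathcal N(m,1)$. Let every $\mathcal Q_x$ consist of the laws dominated by the score of $\mathcal N(0,1)$. Every mechanism that leaks at least $\mu_0+\Delta$ follows this model.

Fix $(P',Q')\in\mathcal M^\rho$, and let $E$ be the event that the scores sum to at least $a'\sqrt T-T\omega$. Let $\xi_1,\xi_2,\dots$ be independent standard normals. For $0\le z\le2\sqrt L$, $s\ge0$ and $0\le j\le T$,
$$\mathbb P\big(\xi_1+\dots+\xi_{T-j}\ge z\sqrt T-s\big)\le2\bar\Phi(z-s/\sqrt T)\le2e^{\kappa s}\bar\Phi(z). \tag{7}$$
The first inequality holds because the omitted variables have a nonnegative sum with probability at least $1/2$. The second uses the upper bound on the hazard rate.

*The $S'$ side.* Every conditional score law of $Q'$ is dominated by the variable that equals $\xi$ when $\xi\ge-J$ and equals $J+m$ otherwise. Indeed, at each $v\in(-J,J+m]$ this variable has tail $\bar\Phi(v)+\rho$. Couple the scores one step at a time with independent copies of it.

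Put $z=a'-\omega\sqrt T$. Summing over the number $j$ of exceptional steps and applying (7),
$$Q'(E)\le\bar\Phi(z)\Big(1+2\sum_{j\ge1}\frac{(e\rho T)^j}{j!}\Big)\le e^{\eta/2}\bar\Phi(z)\le e^\eta\bar\Phi(a'),$$
provided $\omega$ is small enough.

*The $S$ side.* Under $P'$, each score plus $\omega$ conditionally dominates the variable that equals $m+\xi$ when $\xi\le J$ and $-\infty$ otherwise. A union bound over the steps with $\xi_t>J$, together with (7), gives
$$P'(E)\ge\bar\Phi(a-\Delta)\big(1-2T\,\mathbb E[e^{\kappa\xi};\,\xi>J]\big).$$
Here $\mathbb E[e^{\kappa\xi};\,\xi>J]=e^{\kappa^2/2}\bar\Phi(J-\kappa)\le e^2\rho$. Hence $P'(E)\ge e^{-\eta}\bar\Phi(a-\Delta)$.

*Conclusion.* Combining the two sides with (6),
$$P'(E)-e^{\varepsilon+\eta}Q'(E)\ge e^{2\eta}\delta .$$
Thus $d_{\mathcal M}(\varepsilon+\eta,e^\eta\delta)\ge\rho$. Since $\varepsilon\le L$ and $\eta\ge\delta/3$, we have $\Lambda=O(L)$. Theorem 3.2, applied with radius $\rho/2$, gives
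$$\mathbb EN=O\big(LT\log(1/\alpha)/\eta^2\big)=O\big(T\log(1/\alpha)/\Delta^2\big).$$

*Part 2:* Each call contributes at most $\Delta^2/(2T)$ to the Kullback–Leibler divergence between the auditor's views under $G_{\mu_0+\Delta}$ and $G_{\mu_0}$. Rejection has probability $1$ under the first and at most $\alpha$ under the second. The chain rule and data processing give $\mathbb EN\cdot\Delta^2/(2T)\ge\log(1/\alpha)$. ∎
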